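# Robustness and Packing: Tight Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants in the remainder, the best generalization bound that follows from robustness in a metric space: the property that the loss changes by at most $\epsilon$ within distance $\gamma$ of each training sample. For losses in $[0,M]$, Xu and Mannor bounded the generalization gap by $\epsilon+O(M\sqrt{K/n})$, where $K$ is the $\gamma/2$-covering number. We show that in every compact metric space without isolated points the worst-case gap is
$$\epsilon+\Theta\Big(\epsilon\sqrt{P/n}+M\sqrt{(Q-1)/n}+MP/n\Big),$$
provided $n\ge 2P\ge4$ and $\epsilon\le M/3$. Here $P$ is the $\gamma$-packing number, and $Q$, which can be exponentially smaller in the dimension, is the largest number of disjoint balls of radius $\gamma$. We further give matching bounds for pseudo robustness and for quantile loss, where the rate changes at tolerance exactly $3\epsilon$.

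## 1. Introduction

A generalization bound limits the gap between the risk of a learned hypothesis and its training error. Xu and Mannor (2010) obtained such bounds from *robustness*. They partition the sample space into $K$ cells and assume that the loss of each training sample is within $\epsilon$ of the loss anywhere in its cell. The gap is then at most $\epsilon$ plus a remainder of order $M\sqrt{K/n}$. Nearly all of their examples start from a metric condition instead: the loss changes by at most $\epsilon$ on the ball of radius $\gamma$ around each training sample. We call this *local robustness*. Their Section 5 converts it into a partition by covering the space with balls of radius $\gamma/2$.

Later work has refined the remainder in several ways. For a partition, the order $\sqrt{K/n}$ is unavoidable in the worst case (e.g., Qian et al., 2020). Kawaguchi et al. (2022) replaced $K$ by the number of occupied cells times $\ln K$, and Than et al. (2024) replaced $\epsilon$ by an average over cells. Sample compression gives bounds in terms of nets of the sample, at the price of logarithmic factors (Gottlieb et al., 2014; Maurer, 2022).

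The sharpest general tools are recent. From the Rademacher bound of Zou (2026) for partial concept classes one can deduce a remainder of order $M\sqrt{P/n}$, where $P\le K$ is the $\gamma$-packing number. Under the stronger assumption that the loss is robust at *every* point, the fat-shattering theorem of Alon et al. (2026) gives either $\epsilon+O(M\sqrt{P/n})$ or $2\epsilon+O(M\sqrt{Q/n})$, where $Q\le P$ is the largest number of disjoint $\gamma$-balls.

In this paper we ask how small the remainder can be made, and answer the question separately for each sample space. We construct three locally robust algorithms, each of which forces one term in the remainder. The constructions are elementary. The main work is to prove that no algorithm does worse than their sum. The proof rests on the fact that two training samples whose balls overlap have similar losses, even if the overlap has probability zero.

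Our contributions are as follows.

1. We prove matching lower and upper bounds on the remainder for locally robust and pseudo robust algorithms (Theorem 1). On the $d$-dimensional cube with $\epsilon=0$, the answer is $MK/n$ rather than $M\sqrt{K/n}$ for all $2K\le n\le 2^dK$.
2. We derive the upper bound from an inequality that holds for all bounded functions at once and involves only the packing numbers of the training set (Theorem 2).
3. For quantile loss, we show that the optimal shift of the quantile level has order $\sqrt{P/n}$ for tolerances in $[\epsilon,3\epsilon)$, and order $\sqrt{(Q-1)/n}+P/n$ from $3\epsilon$ on (Theorem 3).

Note that robust optimization only prevents the loss from *increasing* near a training sample, whereas local robustness bounds an absolute value. The difference matters: under the one-sided condition, the remainder $M\sqrt{P/n}$ cannot be improved (Proposition 1).

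Section 2 defines local robustness and states the main theorem. We prove the lower bound in Section 3 and the upper bound in Section 4. Section 5 treats quantile loss, and Section 6 gives examples.

### 1.1 Preliminaries

Samples lie in a metric space $(\mathcal Z,\rho)$. The training set $\mathbf s=(s_1,\dots,s_n)$ is drawn i.i.d. from $\mu$, and $\mu_n$ is its empirical distribution. An algorithm $\mathcal A$ matters here only through the loss of its output, $f=l(\mathcal A_{\mathbf s},\cdot):\mathcal Z\to[0,M]$. We therefore identify an algorithm with a map $\mathbf s\mapsto f$. The risk is $\mu f=\int f\,d\mu$ and the training error is $\mu_nf$. Like Xu and Mannor, we leave measurability aside.

We write $C$ for universal constants, $\asymp$ for equality up to positive universal factors, and $[x]^+=\max(x,0)$. Fix $\gamma>0$, and let $B(z)$ be the closed ball of radius $\gamma$ around $z$ in $\mathcal Z$.

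**Definition 1.** For a set or sequence $S$ in $\mathcal Z$, let $P(S)$ be the largest number of its members at pairwise distance greater than $\gamma$. Let $Q(S)$ be the largest number of its members whose balls $B(\cdot)$ are pairwise disjoint. Put $P=P(\mathcal Z)$ and $Q=Q(\mathcal Z)$.

Thus $Q\le P\le\mathcal N(\gamma/2,\mathcal Z,\rho)$, where $\mathcal N$ is the covering number. If $\mathcal Z$ is a convex subset of a normed space, then $Q$ is the packing number at distance $2\gamma$. We need one standard estimate.

**Lemma 1.** If $X$ is binomial with parameters $n$ and $p\in[1/n,1/2]$, then $\mathbb E[p-X/n]^+\ge\frac17\sqrt{p/n}$.

*Proof.* Let $Y=X-np$ and $v=\mathbb EY^2\ge np/2\ge1/2$. Then $\mathbb EY^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|Y|\ge v^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{np/10}$. Finally, $\mathbb E[-Y]^+=\mathbb E|Y|/2$. ∎

## 2. Local Robustness of Learning Algorithms

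We begin with two sample spaces that have the same covering and packing numbers but different rates. In both, $\rho$ is the maximum norm, $\gamma=1/2$, and $P=\mathcal N(\gamma/2,\mathcal Z,\rho)=2^d$. We consider algorithms whose loss is constant on each ball $B(s_i)$.

**Example 1.** If $\mathcal Z=\{0,1\}^d$ and $n\ge2^d$, the expected gap can be at least $\frac M7\sqrt{2^d/n}$.

*Proof.* The balls are singletons, so every $f$ is allowed. Take $\mu$ uniform. Let $f=M$ where $\mu_n<\mu$ and $f=0$ elsewhere, and apply Lemma 1. ∎

**Example 2.** If $\mathcal Z=[0,1]^d$, the expected gap is at most $M2^d/(n+1)$ for every $\mu$.

*Proof.* Every ball contains the center of the cube, so $f$ is constant on $\bigcup_iB(s_i)$. The gap is therefore at most $M$ times the mass outside this union. Among any $n+1$ points, at most $P$ are farther than $\gamma$ from all the others. By exchangeability, in any metric space,
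$$\mathbb E\,\mu\Big(\mathcal Z\setminus\bigcup_iB(s_i)\Big)\le\frac P{n+1}.\tag{1}$$
This is the familiar missing-mass estimate (cf. Berend and Kontorovich, 2012; Maurer, 2022). ∎

Example 2 covers the distribution used in Example 1. Its faster rate comes entirely from points that need never be sampled. To study this effect in general, define the oscillation
$$\omega_f(z)=\sup_{z'\in B(z)}|f(z')-f(z)|.$$

**Definition 2.** Let $\kappa(\mathbf s)$ be the number of indices $i$ with $\omega_f(s_i)>\epsilon$. An algorithm is *$(\epsilon,k)$ locally robust* if $\kappa(\mathbf s)\le k$ for every $\mathbf s$. The *optimal remainder* is
$$R_n(\epsilon,k)=\sup_{\mathcal A,\mu}\ \mathbb E\Big[\,|\mu f-\mu_nf|-\epsilon-(M-\epsilon)\frac{\kappa(\mathbf s)}n\Big],$$
where $\mathcal A$ ranges over the $(\epsilon,k)$ locally robust algorithms and $\mu$ over the distributions on $\mathcal Z$.

The case $k=0$ is the metric condition of Xu and Mannor, and $k>0$ corresponds to their pseudo robustness. The subtracted quantity is the leading term of their bound. Their argument gives $R_n\le CM\sqrt{\mathcal N(\gamma/2,\mathcal Z,\rho)/n}$.

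**Theorem 1.** Let $\mathcal Z$ be compact without isolated points. If $P\ge2$, $0\le\epsilon\le M/3$ and $n\ge2(P+k)$, then
$$R_n(\epsilon,k)\asymp\epsilon\sqrt{\frac Pn}+M\sqrt{\frac{Q-1}n}+M\frac{\sqrt{P(P+k)}}n.$$
The upper bound holds in every metric space with $P<\infty$.

## 3. Lower Bounds

In this section we prove the lower bound of Theorem 1. All the algorithms use the standard device of raising the loss on under-sampled regions. They differ in how they remain robust while doing so.

### 3.1 The distributions

Take $J\ge2$ points $x_1,\dots,x_J$ at pairwise distance greater than $\gamma$. Since no point is isolated, for any $N$ we can choose a cluster $C_j$ of $N$ points near each $x_j$, so that points of different clusters are more than $\gamma$ apart.

If the balls $B(x_j)$ are disjoint, we can also arrange that points of different clusters have disjoint balls. Indeed, for $i\ne j$ the continuous function $\max\{\rho(\cdot,x_i),\rho(\cdot,x_j)\}$ exceeds $\gamma$ everywhere. By compactness its minimum exceeds $\gamma$, so sufficiently small clusters will do.

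Let $p\in[1/n,1/2]$ satisfy $(J-1)p\le1$. Let $\mu$ give mass $p$ to each of $C_1,\dots,C_{J-1}$ and the remaining mass to $C_J$, uniformly within each cluster. Define
$$U=\bigcup\{C_j:\ j<J,\ \mu_n(C_j)<p\},\qquad D=\mu(U)-\mu_n(U).$$
Lemma 1 gives
$$\mathbb ED\ge\frac{J-1}7\sqrt{\frac pn},\qquad\text{and hence}\quad\mathbb ED\ge\frac1{14}\sqrt{\frac Jn}\quad\text{if }p=\frac1J.\tag{2}$$

Let $\mathbf 1_{\mathbf s}$ be the indicator of the set of training points. This set has $\mu$-mass at most $n/N$, and we will let $N\to\infty$. On training sets not contained in the clusters, all our algorithms output $f=0$.

### 3.2 The algorithms

**First term.** Take $J=P$, $p=1/P$ and
$$f^{(1)}=\epsilon+2\epsilon\mathbf 1_U-\epsilon\mathbf 1_{\mathbf s}.$$
The ball of a training sample meets no other cluster. A training sample in $U$ has loss $2\epsilon$, and the values on its ball lie in $\{\epsilon,2\epsilon,3\epsilon\}$. A training sample outside $U$ has loss $0$, and the values on its ball lie in $\{0,\epsilon\}$. Hence $\kappa=0$. The gap is at least $\epsilon+2\epsilon D-Mn/N$, so $R_n\ge\frac\epsilon7\sqrt{P/n}$.

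**Second term.** We may assume $Q\ge2$. Take $J=Q$ clusters with disjoint balls and $p=1/Q$. With $U^+=\bigcup_{z\in U}B(z)$, let
$$f^{(2)}=\epsilon+(M-\epsilon)\mathbf 1_{U^+}-\epsilon\mathbf 1_{\mathbf s}.$$
The function $\mathbf 1_{U^+}$ is constant on each training ball and equals $\mathbf 1_U$ on the clusters. Hence $\kappa=0$, and the gap is at least $\epsilon+(M-\epsilon)D-Mn/N$. So $R_n\ge\frac M{21}\sqrt{Q/n}$.

**Third term.** Take $J=P$, $m=\lfloor k/(P-1)\rfloor$ and $p=(m+1)/n$. Then $(P-1)p\le(k+P)/n\le1/2$. Let
$$f^{(3)}=\big(\epsilon+(M-\epsilon)\mathbf 1_U\big)(1-\mathbf 1_{\mathbf s}).$$
Only training samples in $U$ can have oscillation above $\epsilon$, and each cluster in $U$ contains at most $m$ of them. Hence $\kappa\le n\mu_n(U)\le k$. The training error is zero, and
$$\mu f^{(3)}-\epsilon-(M-\epsilon)\kappa/n\ge(M-\epsilon)D-Mn/N.$$
We have $P-1\ge P/2$ and $(m+1)(P-1)\ge\max(k+1,P-1)\ge(P+k)/2$. Thus (2) gives $R_n\ge\frac M{21}\sqrt{P(P+k)}/n$.

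Averaging the three estimates proves the lower bound of Theorem 1 with constant $1/63$. ∎

The same distributions show that an argument using only one side of the robustness condition cannot reach Theorem 1.

**Proposition 1.** Under the assumptions of Theorem 1, there are a distribution and an algorithm such that $f(z)\le f(s_i)+\epsilon$ for all $i$ and $z\in B(s_i)$, and
$$\mathbb E[\mu f-\mu_nf]\ge\epsilon+\frac M{22}\sqrt{P/n}.$$

*Proof.* Take $J=P$, $p=1/P$ and $f=\epsilon+(M-\epsilon)\mathbf 1_U-\epsilon\mathbf 1_{\mathbf s}$. Training samples in $U$ have loss $M-\epsilon$. The others have loss $0$, and $f\le\epsilon$ on their balls. The gap is at least $\epsilon+(M-\epsilon)D-Mn/N$. Apply (2) with $N$ large. ∎

## 4. Generalization of Locally Robust Algorithms

In this section we show that the three algorithms above are the worst possible. We prove a stronger, data-dependent statement. For $f:\mathcal Z\to[0,M]$, let
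$$\omega_1=\mu_n\omega_f,\qquad\omega_2=(\mu_n\omega_f^2)^{1/2},\qquad\mathrm{sd}=\big(\mu_n(f-\mu_nf)^2\big)^{1/2}.$$

**Theorem 2.** Let $\mathcal Z$ be any metric space, $\delta\in(0,1)$ and $L=\ln(4/\delta)$. With probability at least $1-\delta$, every $f:\mathcal Z\to[0,M]$ satisfies
$$|\mu f-\mu_nf|\le\omega_1+C\left[\omega_2\sqrt{\frac{P(\mathbf s)+L}n}+\mathrm{sd}\,\sqrt{\frac{Q(\mathbf s)+L}n}+M\frac{P(\mathbf s)+L}n\right].$$

In words, this is an empirical Bernstein inequality (cf. Maurer and Pontil, 2009) with two variance terms. Variation within the balls is charged to $P(\mathbf s)$, while variation across the training set is charged only to $Q(\mathbf s)$.

### 4.1 A substitute for partitions

Averaging within the $K$ cells of a partition is a symmetric stochastic matrix of trace $K$. The next lemma supplies a similar matrix when no small partition exists.

**Lemma 2.** Let $\sim$ be a reflexive symmetric relation on a finite set in which at most $\alpha$ elements are pairwise unrelated. There is a symmetric nonnegative matrix $W$ with unit row sums such that
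$$W_{uv}=0\ \text{ unless }u\sim v,\qquad W_{uv}\le W_{uu},\qquad\operatorname{tr}W\le\alpha.$$

*Proof.* We find $x\ge0$ with $\sum_{v\sim u}\min(x_u,x_v)=1$ for every $u$. Start at $x=0$ and raise all coordinates at unit speed, freezing $x_u$ when its sum reaches $1$. That sum is continuous and at least $x_u$, so every coordinate is frozen by time $1$. Once $x_u$ is frozen its sum stays fixed, because the coordinates still rising are at least $x_u$. Set $W_{uv}=\min(x_u,x_v)$ for $u\sim v$, and $W_{uv}=0$ otherwise.

To bound the trace, repeatedly pick a remaining element $u$ with the largest $x_u$, and delete all remaining $v\sim u$. The elements deleted in one round satisfy $\sum x_v=\sum W_{uv}\le1$. The picked elements are pairwise unrelated, so there are at most $\alpha$ rounds. ∎

The construction is a form of progressive filling (Bertsekas and Gallager, 1992), and the deletion step follows the greedy proof of the Caro–Wei inequality. Mannor and Shamir (2011) similarly replace clique partitions by the independence number in online learning.

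The matrix $W$ is a contraction in $\ell_1$, $\ell_2$ and $\ell_\infty$. Moreover,
$$(W^2)_{uv}\le W_{uu},\qquad\sum_vW_{uv}^2\le W_{uu},\qquad\|W\|_F^2\le\alpha.\tag{3}$$

### 4.2 Symmetrization

Draw $\mathbf z=(z_1,\dots,z_{2n})$ i.i.d. from $\mu$. Independently draw uniform signs $\sigma_1,\dots,\sigma_n$, and put $\sigma_{n+i}=-\sigma_i$. Let $s_i$ be the member of the pair $(z_i,z_{n+i})$ with sign $+1$, and let $t_i$ be the other member. Then $\mathbf s$, $\mathbf t$ and $\sigma$ are independent, and $\mathbf s,\mathbf t$ are i.i.d. samples from $\mu$. Let $T=\{u:\sigma_u=1\}$ be the set of training indices.

We apply Lemma 2 twice on $\{1,\dots,2n\}$.

- The relation $\rho(z_u,z_v)\le\gamma$ gives a matrix $W$ with trace at most $P'=P(\mathbf z)$.
- The relation $B(z_u)\cap B(z_v)\ne\emptyset$ gives a matrix $V$ with trace at most $Q'=Q(\mathbf z)\le P'$.

Both matrices depend only on $\mathbf z$. Write $\circ$ for the entrywise product and $\|\cdot\|$ for the Euclidean norm, and set
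$$a=1+\sigma=2\cdot\mathbf 1_T,\qquad\eta=W\sigma,\qquad\theta=V\sigma.$$
For $A\in\{W,W^2\}$, decompose $\sigma\circ A\sigma=d_A+\xi_A$, where $d_A$ is its mean over $\sigma$. The following estimates are proved in Appendix A.1.

**Lemma 3.** Fix $\mathbf z$, and let $A\in\{W,W^2\}$.

1. If $\|H\|_{\rm op}\le1$, then $\mathbb E_\sigma\exp(\|H\sigma\|^2/8)\le\exp(\|H\|_F^2/2)$.
2. We have $\|d_A\|_1\le P'$ and $\mathbb E_\sigma\exp(\|V\xi_A\|^2/128)\le\exp(Q'/2)$.
3. We have $\mathbb E_\sigma\|W\xi_W\|_1\le8P'$.

### 4.3 Proof of Theorem 2

We first compare the two samples through $W$, which leaves an imbalance $\eta$. We then move this imbalance onto the training samples, where most of it can be cancelled through $V$.

Fix $f$. Let $g_u=f(z_u)-\mu_nf$. Let $e_u=\omega_f(z_u)$ for $u\in T$, and $e_u=0$ otherwise. Then
$$\|g\|_\infty\le M,\qquad\|a\circ g\|=2\sqrt n\,\mathrm{sd},\qquad\|e\|_1=n\omega_1,\qquad\|e\|=\sqrt n\,\omega_2.$$
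The definition of oscillation gives
$$|g_u-g_v|\le e_u\quad\text{if }u\in T\text{ and }W_{uv}>0.\tag{4}$$
Passing through a common point of two balls gives
$$|g_u-g_v|\le e_u+e_v\quad\text{if }u,v\in T\text{ and }V_{uv}>0.\tag{5}$$
We must bound $\langle\sigma,g\rangle=\sum_if(s_i)-\sum_if(t_i)$.

**Step 1: comparing the samples.** We have
$$\langle\sigma-\eta,g\rangle=\sum_{u,v}W_{uv}(\sigma_u-\sigma_v)g_u=2\sum_{u\in T,\,v\notin T}W_{uv}(g_u-g_v).$$
Since $2\sum_{v\notin T}W_{uv}=1-\eta_u$, inequality (4) yields
$$|\langle\sigma,g\rangle|\le\|e\|_1+\|\eta\|\|e\|+|\langle\eta,g\rangle|.\tag{6}$$

**Step 2: moving the imbalance to $T$.** For any vector $x$ and any symmetric matrix $A$ with unit row sums, we have $Aa=1+A\sigma$. Hence
$$\langle x,g\rangle=\langle a\circ Ax,g\rangle-\langle x\circ A\sigma,g\rangle+\sum_{u,v}x_vA_{uv}a_u(g_v-g_u).\tag{7}$$
Apply (7) with $x=\eta$ and $A=W$, and put $y=a\circ W\eta$. By (4), the double sum has absolute value at most $2\langle W|\eta|,e\rangle$. Therefore
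$$|\langle\eta,g\rangle|\le|\langle y,g\rangle|+M\|\eta\|^2+2\|\eta\|\|e\|.\tag{8}$$

**Step 3: cancelling within $T$.** The vector $y$ is supported on $T$, and $\|y\|\le2\|\eta\|$. Apply (7) with $x=y$ and $A=V$. Only pairs in $T\times T$ contribute to the double sum, so (5) bounds its absolute value by
$$2\sum_{u,v}|y_v|V_{uv}(e_u+e_v)\le4\|y\|\|e\|.$$
Therefore
$$|\langle y,g\rangle|\le|\langle Vy,a\circ g\rangle|+2M\|\eta\|\|\theta\|+8\|\eta\|\|e\|.\tag{9}$$
Since $y=W^2\sigma+d_{W^2}+\xi_{W^2}$ and $\|Vd_{W^2}\|_1\le P'$,
$$|\langle Vy,a\circ g\rangle|\le2MP'+\big(\|VW^2\sigma\|+\|V\xi_{W^2}\|\big)\|a\circ g\|.\tag{10}$$

Define two random variables that do not depend on $f$:
$$X=P'+\|\eta\|^2+\|\theta\|^2,\qquad Y=\|VW^2\sigma\|^2+\|V\xi_{W^2}\|^2.$$
Combining (6), (8), (9) and (10), we obtain for every $f$
$$\Big|\frac1n\sum_if(t_i)-\mu_nf\Big|\le\omega_1+11\,\omega_2\sqrt{\frac Xn}+3\,\mathrm{sd}\sqrt{\frac Yn}+\frac{2MX}n.\tag{11}$$

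**Step 4: removing the second sample.** Fix $\mathbf s$ and $f$, and average (11) over $\mathbf t$ and $\sigma$. By Jensen's inequality, $|\mu f-\mu_nf|$ is at most the right side of (11) with $X$ and $Y$ replaced by $\bar X=\mathbb E[X\mid\mathbf s]$ and $\bar Y=\mathbb E[Y\mid\mathbf s]$.

By (3), $\|W\|_F^2\le P'$ and $\|VW^2\|_F^2\le\|V\|_F^2\le Q'$. Lemma 3 and the Cauchy–Schwarz inequality therefore give
$$\mathbb E\exp(X/256-P')\le1,\qquad\mathbb E\exp(Y/256-Q')\le1.$$
Also $P'\le P(\mathbf s)+P(\mathbf t)$. By the conditional Jensen inequality and Markov's inequality, with probability at least $1-\delta/4$,
$$\bar X\le256\big(P(\mathbf s)+\mathbb EP(\mathbf s)+L\big).$$

Now $P(\mathbf s)$ is a configuration function, that is, the length of the longest subsequence with a hereditary property. Any such function $Z$ of independent variables satisfies $\Pr(Z\le\mathbb EZ-x)\le\exp(-x^2/(2\mathbb EZ))$ for $x>0$ (Boucheron et al., 2013, Section 3.3 and Theorem 6.12; Maurer, 2022, uses this for a related packing statistic). So, with probability at least $1-\delta/4$,
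$$\mathbb EP(\mathbf s)\le P(\mathbf s)+\sqrt{2L\,\mathbb EP(\mathbf s)},$$
which implies $\mathbb EP(\mathbf s)\le2P(\mathbf s)+2L$. On both events, $\bar X\le768(P(\mathbf s)+L)$.

The same argument gives $\bar Y\le768(Q(\mathbf s)+L)$ with probability at least $1-\delta/2$. The theorem follows. ∎

### 4.4 The upper bound of Theorem 1

For an $(\epsilon,k)$ locally robust algorithm,
$$\omega_1\le\epsilon+(M-\epsilon)\kappa/n,\qquad\omega_2\le\epsilon+M\sqrt{k/n}.$$
If $Q\ge2$, use $\mathrm{sd}\le M$ and $Q\le2(Q-1)$. If $Q=1$, any two balls meet, so
$$\mathrm{sd}^2=\frac1{2n^2}\sum_{i,j}\big(f(s_i)-f(s_j)\big)^2\le\frac1{2n^2}\sum_{i,j}\big(\omega_f(s_i)+\omega_f(s_j)\big)^2\le2\omega_2^2.$$
In that case the second bracketed term of Theorem 2 is absorbed by the first.

Let $\Phi$ be the right side of Theorem 1. Since $L\ge1$, Theorem 2 shows that the quantity inside the expectation in Definition 2 is at most $C\Phi\ln(4/\delta)$ with probability at least $1-\delta$. Integrating this tail bound gives $R_n\le C\Phi$. ∎

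## 5. Quantile Loss

Xu and Mannor also compare the quantiles $q(\beta)$ of the testing loss with the quantiles $q_n(\beta)$ of the training loss. Their bound has the form
$$q_n(\beta-\lambda)-\tau\le q(\beta)\le q_n(\beta+\lambda)+\tau,\tag{12}$$
with tolerance $\tau=\epsilon$ and shift $\lambda$ of order $\sqrt{K/n}$. In this section we find the optimal shift for every tolerance.

Let $F$ and $F_n$ be the distribution functions of $f$ under $\mu$ and $\mu_n$. The least $\lambda$ for which each inequality of (12) holds at all levels where it is defined is
$$\Lambda_\tau=\sup_x\max\{F_n(x)-F(x+\tau),\ F(x)-F_n(x+\tau)\}.$$
Let $S_n(\tau)$ be the supremum of $\mathbb E\Lambda_\tau$ over all $\mu$ and all $(\epsilon,0)$ locally robust algorithms.

**Theorem 3.** Under the assumptions of Theorem 1 with $k=0$,
$$S_n(\tau)\asymp\begin{cases}1,&0\le\tau<\epsilon,\\ \sqrt{P/n},&\epsilon\le\tau<3\epsilon,\\ \sqrt{(Q-1)/n}+P/n,&3\epsilon\le\tau<M.\end{cases}$$

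*Proof.* The function $f^{(3)}$ vanishes on the training set and is at least $\epsilon$ elsewhere. So $\Lambda_\tau\ge1-n/N$ for $\tau<\epsilon$, which settles the first case.

Each of $f^{(1)},f^{(2)},f^{(3)}$ vanishes on the training samples outside $U$, so $F_n(0)\ge1-\mu_n(U)$. On the unsampled points of $U$, they equal $3\epsilon$, $M$ and $M$ respectively. For $\tau$ below that value, $F(\tau)\le1-\mu(U)+n/N$, and hence $\Lambda_\tau\ge D-n/N$. The remaining lower bounds now follow from (2). The upper bounds are proved in Appendix A.2. ∎

Thus quantiles behave differently from the expected loss. The expected loss benefits from overlapping balls with no increase in the leading term $\epsilon$. Quantiles benefit only when the tolerance is tripled.

## 6. Examples

Our first example measures the improvement in a standard sample space.

**Example 3 (The cube).** Let $\mathcal Z=[0,1]^d$ with the maximum norm, and let $\gamma=1/(2m)$ for a positive integer $m$. Put $K=\mathcal N(\gamma/2,\mathcal Z,\rho)$. Then $P=K=(2m)^d$ and $Q=2^{-d}K$. Consequently,
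$$R_n(0,0)\asymp MK/n\qquad\text{for }2K\le n\le2^dK.$$

*Proof.* Subcubes of side $\gamma$ give $P\le K\le(2m)^d$. The grid of spacing $1/(2m-1)$ gives $P\ge(2m)^d$. The same argument at distance $2\gamma$ gives $Q=m^d$, the case $m=1$ being trivial. Finally, $\sqrt{Q/n}\le K/n$ when $n\le2^dK$. ∎

At $n=2^dK$, this is smaller than $M\sqrt{K/n}$ by a factor of order $2^{d/2}$. The gain cannot come from a partition with fewer cells. Consider the algorithm with loss $0$ on $\bigcup_iB(s_i)$ and $M$ elsewhere, which is $(0,0)$ locally robust. If two points more than $\gamma$ apart share a cell, then training on $n$ copies of one of them makes the loss vary by $M$ in that cell. So every partition with robustness level below $M$ has at least $P$ cells.

**Example 4 (Large-margin classifiers).** Let $\mathcal Z=\mathcal X\times\{-1,+1\}$ with the 0–1 loss, and add $3\gamma$ to the distance between points with different labels. Suppose a classifier has training error $r$ and is constant on the $\gamma$-balls of all but $k$ training inputs. Then $\omega_1=\omega_2^2\le k/n$ and $\mathrm{sd}^2\le r$. By Theorem 2, with probability at least $1-\delta$, simultaneously for all classifiers, the testing error is at most
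$$r+\frac kn+C\left[\frac{\sqrt{k(P(\mathbf s)+L)}}n+\sqrt{\frac{r(Q(\mathbf s)+L)}n}+\frac{P(\mathbf s)+L}n\right].$$
Training errors made with a large margin, such as those caused by label noise, are charged only to $Q(\mathbf s)$.

## 7. Discussion

We determined how far the bounds of Xu and Mannor can be improved under their metric hypothesis, for expected loss, pseudo robustness and quantile values. In each case, two packing numbers of the sample space determine the answer up to universal constants. Several questions remain.

- *Constants.* We have not optimized the constants in Theorem 2, and they are large. It would be useful to make them small enough for numerical certificates.
- *Markovian samples.* Our symmetrization requires independence. We do not know whether Theorem 1 extends to Doeblin chains with $n$ replaced by an effective sample size.
- *Several radii.* We used robustness at a single radius. An algorithm that is robust at many radii satisfies more constraints, and its optimal remainder may depend on finer features of the space.

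## Appendix A. Proofs

### A.1 Proof of Lemma 3

For a fixed vector $x$ we have $\langle x,\sigma\rangle=\sum_{i\le n}\sigma_i(x_i-x_{n+i})$. Hence
$$\mathbb E\langle x,\sigma\rangle^2\le2\|x\|^2,\qquad\mathbb E\exp\langle x,\sigma\rangle\le\exp\|x\|^2.\tag{13}$$

**Part 1.** Let $G$ be a standard Gaussian vector, and let $h_j\le1$ be the singular values of $H$. By (13),
$$\mathbb E\,e^{\|H\sigma\|^2/8}=\mathbb E\,e^{\langle G,H\sigma\rangle/2}\le\mathbb E\,e^{\|H^\top G\|^2/4}=\prod_j(1-h_j^2/2)^{-1/2}\le e^{\|H\|_F^2/2}.$$

**Part 2.** Let $u^*$ be the index paired with $u$. Then $(d_A)_u=A_{uu}-A_{uu^*}$. Both entries lie in $[0,W_{uu}]$ by Lemma 2 and (3), so $\|d_A\|_1\le\operatorname{tr}W\le P'$.

For $\xi_A$ we use the standard decoupling argument (see de la Peña and Giné, 1999). Let $I$ contain each pair of indices independently with probability $1/2$. Let $\sigma^c$ be $\sigma$ with its coordinates in $I$ set to zero. Then
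$$(\xi_A)_u=\sum_{v\ne u,u^*}A_{uv}\sigma_u\sigma_v=4\,\mathbb E_I\big[\mathbf 1_I(u)\,\sigma_u\,(A\sigma^c)_u\big].\tag{14}$$
Thus $V\xi_A=4\,\mathbb E_I[H\sigma]$, where $H=V\operatorname{diag}(\mathbf 1_I\circ A\sigma^c)$.

Given $I$ and $\sigma^c$, the matrix $H$ is fixed, and $H\sigma$ involves only the signs in $I$, which are still independent across pairs and uniform. Since $\|A\sigma^c\|_\infty\le1$, we have $\|H\|_{\rm op}\le1$ and $\|H\|_F^2\le Q'$. Jensen's inequality and Part 1 give
$$\mathbb E\,e^{\|V\xi_A\|^2/128}\le\mathbb E\,e^{\|H\sigma\|^2/8}\le e^{Q'/2}.$$

**Part 3.** Use (14) and Jensen's inequality. Then apply (13), first to the signs in $I$ and then to the others. With (3), this gives
$$\mathbb E(W\xi_W)_v^2\le32\sum_uW_{vu}^2\,\mathbb E(W\sigma^c)_u^2\le64\sum_uW_{vu}^2W_{uu}\le64\,W_{vv}\sum_uW_{vu}W_{uu}.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\|W\xi_W\|_1\le8\Big(\sum_vW_{vv}\Big)^{1/2}\Big(\sum_{u,v}W_{vu}W_{uu}\Big)^{1/2}=8\operatorname{tr}W\le8P'.\qquad∎$$

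### A.2 Proof of the upper bounds in Theorem 3

We use the notation of Section 4.2. Let $\Pi$ be a nonnegative matrix with rows $v\notin T$ and columns $u\in T$, such that $\Pi_{vu}>0$ implies $|f(z_v)-f(z_u)|\le\tau$. Let $\Delta$ be the total absolute deviation from $1$ of all its row sums and column sums.

The rows with $f(z_v)\le x$ place all their mass in columns with $f(z_u)\le x+\tau$. Hence
$$\#\{i:f(t_i)\le x\}\le\#\{i:f(s_i)\le x+\tau\}+\Delta.$$
The same holds with $\mathbf s$ and $\mathbf t$ exchanged. Taking expectations given $\mathbf s$, and then the supremum over $x$, yields $\mathbb E\Lambda_\tau\le\mathbb E\Delta/n$. It remains to choose $\Pi$.

**Case $\tau\ge\epsilon$.** Take $\Pi_{vu}=2W_{vu}$, which is admissible by (4). Its row sums are $1+\eta_v$ and its column sums are $1-\eta_u$. By (13) and (3),
$$\mathbb E\Delta=\mathbb E\|\eta\|_1\le\sqrt{2n\,\mathbb E\|\eta\|^2}\le2\sqrt{nP}.$$

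**Case $\tau\ge3\epsilon$ and $Q\ge2$.** Take
$$\Pi_{vu}=4(1-\eta_v)\sum_{j\in T}W_{vj}V_{ju}.$$
This matrix is nonnegative because $|\eta_v|\le1$. It is admissible by (4) and (5).

The sum of row $v$ is
$$2(1-\eta_v)\sum_{j\in T}W_{vj}(1+\theta_j)=1-\eta_v^2+2(1-\eta_v)\sum_{j\in T}W_{vj}\theta_j.$$
So the rows contribute at most $\|\eta\|^2+4\|\theta\|_1$ to $\Delta$.

The sum of column $u$ is $(V(a\circ w))_u$, where
$$w=W\big((1-\sigma)\circ(1-\eta)\big)=1-W\sigma-W^2\sigma+W(d_W+\xi_W).$$
Recall that $Va=1+\theta$ and $a\circ A\sigma=A\sigma+d_A+\xi_A$. So the columns contribute at most
$$\|\theta\|_1+\sum_{A\in\{W,W^2\}}\big(\|VA\sigma\|_1+\|d_A\|_1+\|V\xi_A\|_1\big)+2\|d_W\|_1+2\|W\xi_W\|_1.$$

By Lemma 3 and Jensen's inequality, each of $\theta$, $VA\sigma$ and $V\xi_A$ has expected squared Euclidean norm at most $CQ$. Each therefore has expected $\ell_1$ norm at most $C\sqrt{nQ}$. Each of $\|\eta\|^2$, $\|d_A\|_1$ and $\|W\xi_W\|_1$ has expectation at most $CP$. Thus $\mathbb E\Delta\le C(\sqrt{nQ}+P)$, and $Q\le2(Q-1)$ completes this case.

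**Case $\tau\ge3\epsilon$ and $Q=1$.** All training losses are within $2\epsilon$ of each other. The loss at any point of $\bigcup_iB(s_i)$ is therefore within $3\epsilon$ of every training loss. Hence $\Lambda_\tau\le\mu(\mathcal Z\setminus\bigcup_iB(s_i))$, and (1) gives $\mathbb E\Lambda_\tau\le P/n$. ∎
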